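\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
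\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\SL}{\widetilde{\mathrm{SL}}(2,\R)}
\numberwithin{equation}{section}

\begin{document}

\title{On the finiteness of the cut time in left-invariant Riemannian and sub-Riemannian problems on unimodular and metabelian Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask on which Lie groups almost every geodesic of a left-invariant structure has finite cut time. For connected unimodular groups and structures of step at most two, which include all Riemannian and contact ones, we prove that this holds unless the group is a product of copies of $\SL$ and a simply connected flat group. Each of these exceptions carries a left-invariant Riemannian metric for which it fails. For nonabelian exponential metabelian groups and structures without abnormal minimizers, it fails exactly when some element contracts the derived algebra. It also holds on nonabelian Carnot groups of any step that are metabelian or free. The proofs use an upper bound for the cut time that requires neither periodicity nor symmetries.
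\end{abstract}

\section{Introduction}

Most of what is known about the cut time of left-invariant structures comes from examples in which the geodesic equations can be integrated. These include $\mathrm{SU}(2)$, $\mathrm{SO}(3)$ and $\mathrm{SL}(2)$ \cite{BR}, the groups $\mathrm{SE}(2)$ and $\mathrm{SH}(2)$ \cite{Sa,BSB}, Sol \cite{CS} and the Cartan group \cite{AH}. In all of them, almost every geodesic loses optimality. On the affine-additive group, by contrast, an open set of geodesics minimizes forever \cite{BPST}.

Da Silva, Quispe Tusco, Grama and Novaes \cite{DQGN} treated a whole family of groups without integrating the equations. For contact structures on $G(\theta)=\R\times_\rho\R^2$, where $\rho_t=e^{t\theta}$ and $\det\theta\cdot\tr\theta\neq0$, they bounded the cut time by the period of the vertical part of the Hamiltonian system. Their bound is finite almost everywhere if $\det\theta<0$, and it is infinite on an open set if $\det\theta>0$. This suggests that the Lie group alone largely decides whether a typical geodesic loses optimality. In higher dimensions, however, the vertical solutions need not be periodic and there need not be any symmetry producing Maxwell points.

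Our aim is to settle this question, in every dimension, for two classes of groups. Let $\RR$ be the set of unit covectors with infinite cut time. We prove the following.
\begin{itemize}
\item Let $G$ be connected and unimodular. Assume that the structure has step at most two, or has no abnormal minimizers, or that $G$ is metabelian. Then $\RR$ has measure zero unless $G\cong\SL^k\times E$, with $E$ simply connected and flat. No group can be removed from this list (Theorem \ref{unimodular}).
\item Let $G$ be nonabelian, exponential and metabelian. If some $\ad X$ contracts $[\fg,\fg]$, then $\RR$ has interior points for every structure. Otherwise, if there are no abnormal minimizers, $\RR$ lies in finitely many explicit proper subspaces. Under a balancing condition on the roots, $\RR$ has measure zero for every structure (Theorem \ref{metabelian}).
\end{itemize}
For $G(\theta)$, the second criterion is the sign of $\det\theta$. We do not know of an earlier version of the first result even for Riemannian metrics. We do not compute the cut time, so the question in \cite{DQGN} of when it equals the period is not addressed here.

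Among earlier general results, the closest concern nilpotent groups. Bravo-Doddoli, Le Donne and Paddeu \cite{BLP} bound the cut time by the period for certain geodesics of metabelian nilpotent groups. Hakavuori and Le Donne \cite{HL} restrict the infinite geodesics of Carnot groups and show that in step two they are lines. Ammann \cite{Am} studied the scarcity of minimal geodesics on manifolds with nilpotent fundamental group. Three of our tools have known origins. Shortening a curve and then correcting its endpoint is the scheme used in \cite{HL}. The use of stable norms and Busemann functions is in the spirit of Croke and Schroeder \cite{CrS}. The determinant argument of Section 4.3 is modeled on the Berger--Kazdan inequality \cite{Be} and on Croke's volume estimate for manifolds without conjugate points \cite{Cr}.

Section 2 fixes the classes of groups and structures and recalls the geodesic equations. In Section 3 we study recurrence and attracting equilibria of the vertical system. Section 4 contains the upper bound for the cut time, the symmetries of Busemann functions and a volume estimate, and it ends with the main theorems. Section 5 lists the cases left open.

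\section{Preliminaries}

Throughout, $G$ is a connected Lie group of positive dimension with Lie algebra $\fg$. The letter $c$ denotes positive constants that may change from line to line. For the structure theory of Lie groups we refer to \cite{Kn}.

\subsection{Unimodular and metabelian Lie groups}

The group $G$ is unimodular if $\tr\ad X=0$ for all $X\in\fg$.

\begin{definition}
A Lie group is \textbf{flat} if its Lie algebra is a semidirect product of two abelian algebras, one acting on the other by skew-symmetric maps. A Lie group is \textbf{exceptional} if it is isomorphic to $\SL^k\times E$, where $k\geq0$ and $E$ is simply connected and flat, possibly trivial.
\end{definition}

A simply connected flat group has a left-invariant metric isometric to a Euclidean space \cite{Mi}.

The group $G$ is metabelian if $\fn:=[\fg,\fg]$ is abelian. The operators $\ad X|_\fn$ then commute. Let $\alpha_1,\dots,\alpha_r:\fg\to\mathbb C$ be their distinct joint eigenvalues (the roots), with multiplicities $m_i$. Choose nonzero $E_i\in\fn\otimes\mathbb C$ with $[X,E_i]=\alpha_i(X)E_i$ for all $X$. If $\fh$ is a Cartan subalgebra and $\fg_*$ is the real form of the sum of its generalized root spaces with nonzero root, then
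\begin{equation}\label{fitting}
\fg=\fh\oplus\fg_*,\qquad \fn=[\fh,\fh]\oplus\fg_* .
\end{equation}

\begin{definition}
A metabelian group is \textbf{exponential} if it is simply connected and no $\ad X$ has a nonzero purely imaginary eigenvalue. A nonabelian exponential metabelian group is
\begin{itemize}
\item \textbf{contracting} if there is $X\in\fg$ with $\re\alpha_i(X)<0$ for all $i$;
\item \textbf{balanced} if $\sum s_i\re\alpha_i=0$ for some positive numbers $s_i$.
\end{itemize}
\end{definition}

If such a group is unimodular, it is balanced, with $s_i=m_i$. The group $G(\theta)$ is contracting when $\det\theta>0$ and balanced when $\det\theta<0$.

\subsection{Sub-Riemannian structures on $G$}

A \textbf{structure} on $G$ is a bracket-generating subspace $\Delta\subset\fg$ with an inner product, which we extend to $\fg$. The Riemannian case $\Delta=\fg$ is allowed. Horizontal curves solve $\dot g=g\,u$ with a control $u(t)\in\Delta$. They define a proper left-invariant distance $d$, and we write $\ell(g)=d(e,g)$. The structure has \textbf{step at most two} if $\Delta+[\Delta,\Delta]=\fg$. It is \textbf{ideal} if no nonconstant minimizer is abnormal. Riemannian and contact structures have both properties.

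For $Y\in\fg$ put $\sigma(Y)=\lim_{t\to\infty}\ell(\exp tY)/t$. The limit exists by subadditivity. It is $\Ad(G)$-invariant, because conjugation by $h$ changes $\ell$ by at most $2\ell(h)$. On an abelian subalgebra, $\sigma$ is a seminorm. We call an abelian ideal $\fm$ \textbf{distorted} if $\sigma|_\fm=0$. In this case, expanding in a basis gives
\[
\omega(r):=\max\{\ell(\exp Y):Y\in\fm,\ |Y|\leq r\}=o(r)\qquad (r\to\infty).
\]
By \cite{Gu}, the word length of $\exp Y$ in a simply connected nilpotent group is $O(1+|Y|^{1/2})$ for $Y$ in the derived algebra. Hence, for every nilpotent subalgebra $\fh\subset\fg$,
\begin{equation}\label{sqrt}
\ell(\exp Y)\leq c(1+|Y|^{1/2})
\end{equation}
for all $Y\in[\fh,\fh]$.

\begin{lemma}\label{distorted}
If $G$ is exponential and metabelian, then (\ref{sqrt}) holds for all $Y\in\fn$. In particular, $\fn$ is distorted.
\end{lemma}

\begin{proof}
Since $\fn$ is abelian, by (\ref{fitting}) it suffices to treat $Y$ in the real subspace belonging to a pair of nonzero roots $\alpha,\bar\alpha$. As $G$ is exponential, there is $A\in\fh$ with $\re\alpha(A)>0$. Write
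$\exp Y=\exp(sA)\exp(e^{-s\ad A}Y)\exp(-sA)$.
For $s=c\log(2+|Y|)$ the middle factor is bounded, so $\ell(\exp Y)\leq c\log(2+|Y|)$.
\end{proof}

\subsection{The Pontryagin Maximum Principle}

For $\lambda\in\fg^*$, let $u(\lambda)\in\Delta$ be dual to $\lambda|_\Delta$, and put $C=\{\lambda:|u(\lambda)|=1\}$. The normal geodesic $g(t)=g_\lambda(t)$ with initial covector $\lambda$ is given by
\begin{equation}\label{system}
\dot\lambda(t)=\lambda(t)\circ\ad u(\lambda(t)),\qquad \dot g=g\,u(\lambda(t)),\qquad g(0)=e .
\end{equation}
The first equation is the \textbf{vertical part}. Its solution is $\lambda(t)=\lambda\circ\Ad_{g(t)}$. We write $\tcut(\lambda)$ for the supremum of the $T$ such that $g_\lambda|_{[0,T]}$ is minimizing, and
\[
\RR:=\{\lambda\in C:\tcut(\lambda)=+\infty\}.
\]
This set is closed and forward invariant. Its geodesics are the \textbf{rays}. A subset of $C$ is called null if it has measure zero in $C$, or equivalently if the cone over it has measure zero in $\fg^*$.

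A covector is \textbf{strictly normal} if its geodesic is not abnormal, that is, if the spaces $\Ad_{g(t)}\Delta$ span $\fg$. By analyticity, the end-point map of every subarc is then a submersion. The strictly normal covectors form an open cone, invariant under (\ref{system}). Its complement is analytic, and it is a proper subset because the exponential map has regular points \cite[Chapter 11]{ABB}. So almost every covector is strictly normal.

\begin{lemma}\label{local}
Let $\KK\subset C$ be a compact set of strictly normal covectors. There are $\varepsilon,c>0$ such that
\[
d(\exp Y,g_\lambda(1))\leq1-\lambda(Y)+c|Y|^2\qquad\text{for }\lambda\in\KK,\ |Y|\leq\varepsilon .
\]
\end{lemma}

\begin{proof}
The implicit function theorem deforms the control of $g_\lambda|_{[0,1]}$ into controls $u_Y$ with endpoint $\exp(-Y)g_\lambda(1)$, depending smoothly on $Y$ and, locally, on $\lambda$. By the Lagrange multiplier rule, the derivative of $\frac12\|u_Y\|_{L^2}^2$ at $Y=0$ is $-\lambda$. The length is at most $\frac12+\frac12\|u_Y\|_{L^2}^2$, and compactness makes the constants uniform.
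\end{proof}

\begin{lemma}\label{bounded}
If the structure is ideal, then $\RR$ is compact and consists of strictly normal covectors. If it has step at most two, the strictly normal covectors in $\RR$ form a bounded set.
\end{lemma}

\begin{proof}
Suppose $\lambda_j\in\RR$ and $|\lambda_j|\to\infty$. Along a subsequence, the rays converge to a ray $g$, and $\lambda_j/|\lambda_j|$ converges to a nonzero covector annihilating every $\Ad_{g(t)}\Delta$. So $g$ is abnormal, which proves the first claim.

In step at most two, $\ell$ is locally Lipschitz in charts on $G\setminus\{e\}$ \cite{AL}. Thus $d(\exp Y,g)\geq1-c|Y|$ for all small $Y$ and all $g$ with $\ell(g)=1$. Comparing with Lemma \ref{local} as $Y\to0$ gives $|\lambda|\leq c$.
\end{proof}

\section{The Vertical Part of the Hamiltonian System}

The two phase portraits found in \cite{DQGN} have counterparts in every dimension. Periodicity is replaced by recurrence, and the attracting node or focus by an attracting family of equilibria.

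\subsection{Invariant measures and recurrence}

We call $\lambda$ \textbf{recurrent} if $\lambda(t_j)\to\lambda$ for some $t_j\to+\infty$. In a metabelian group, (\ref{system}) gives
\begin{equation}\label{roots}
|\lambda(t)(E_i)|=|\lambda(E_i)|\,\exp\re\alpha_i\Big(\int_0^tu\Big).
\end{equation}

\begin{proposition}\label{recurrence}
Let $G$ be unimodular or balanced. Then almost every $\lambda\in C$ with $\sup_{t\geq0}|\lambda(t)|<\infty$ is recurrent.
\end{proposition}

\begin{proof}
The divergence of the vertical vector field on $\fg^*$ is $\tr\ad u(\lambda)$. Indeed, the other term pairs the symmetric map $\lambda\mapsto u(\lambda)$ with the skew form $\lambda([\cdot,\cdot])$, and so vanishes. Lebesgue measure is therefore invariant when $G$ is unimodular.

If $G$ is balanced, scale the $s_i$ so that $s_i\geq m_i$. Since $\tr\ad=\sum m_i\re\alpha_i$, formula (\ref{roots}) shows that $\prod|\lambda(E_i)|^{s_i-m_i}d\lambda$ is invariant. This measure is locally finite and equivalent to Lebesgue measure.

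In both cases, Poincar\'e's theorem applies to the compact forward invariant sets $\{\lambda:\sup_{t\geq0}|\lambda(t)|\leq r\}$. The system is homogeneous, so the conclusion passes from $\fg^*$ to $C$.
\end{proof}

\subsection{Attracting equilibria}

Let $G$ be contracting. The roots vanish on $\fn$, and $\Delta+\fn=\fg$. We may therefore choose a unit vector $X\in\Delta$, orthogonal to $\Delta\cap\fn$, with all $\re\alpha_i(X)<0$. Then $\fa=\ker\ad X$ is an abelian subalgebra complementary to $\fn$. In the coordinates $g=\exp(w)\exp(x)$, with $w\in\fn$ and $x\in\fa$, the trajectory of a control $v=v_\fa+v_\fn$ solves
\[
\dot x_v=v_\fa,\qquad \dot w_v=\rho(x_v)v_\fn,\qquad \rho(x):=e^{\ad x}|_\fn .
\]
Since $\rho(x)=\rho(tX)\rho(x-tX)$, there are $\varepsilon,\kappa>0$ such that
\begin{equation}\label{decay}
\|\rho(x_v(t))\|\leq ce^{-\kappa t}\qquad\text{whenever}\qquad\int_0^t|v-X|\leq\varepsilon t+\sqrt t .
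\end{equation}
Let $\lambda_0\in C$ be the equilibrium with $u(\lambda_0)=X$ and $\lambda_0|_\fn=0$.

\begin{proposition}\label{attracting}
If $\lambda\in C$ is close to $\lambda_0$, then $\lambda(t)$ converges to a covector $\lambda_\infty$ vanishing on $\fn$. Moreover, $X'=u(\lambda_\infty)$ satisfies $|X'-X|\leq\varepsilon$ and $\int_0^\infty|u(\lambda(t))-X'|^2dt\leq1$.
\end{proposition}

\begin{proof}
Put $p=\lambda|_\f n$. Then $\lambda(t)|_\fn=p\circ\rho(x(t))$, and $\dot\lambda(t)$ is bounded by a constant times this restriction. By (\ref{decay}), $|\dot\lambda(t)|\leq c|p|e^{-\kappa t}$ as long as $|u(\lambda(t))-X|\leq\varepsilon$. For $\lambda$ close to $\lambda_0$, integration shows that the last inequality never fails. The convergence is then exponential, with constant $c|p|$.
\end{proof}

\section{Rays and optimality of normal extremal trajectories}

\subsection{An upper bound for the cut time}

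Suppose that a curve can be shortened in many places, each time making an error in an abelian ideal. The next lemma repairs all the errors at a bounded number of places.

\begin{lemma}\label{merge}
Let $\fm$ be an abelian ideal and $g:[0,T]\to G$ a unit-speed minimizer. Let $[t_j,t_j+1]\subset[0,T]$ be intervals with disjoint interiors. Assume that
\[
d\big(g(t_j)\exp Y_j,\,g(t_j+1)\big)\leq1-\delta_j,\qquad Y_j\in\fm .
\]
Then $\sum\delta_j\leq\dim\fm\cdot\omega\big(\sum|Y_j|\big)$.
\end{lemma}

\begin{proof}
Put $Z_j=\Ad_{g(t_j)}Y_j\in\fm$. For $Z\in\fm$ and $a\geq0$, left invariance and commutativity give
\begin{align*}
d\big(\exp(Z)g(t_j),\exp(Z-Z_j)g(t_j+1)\big)&\leq1-\delta_j,\\
d\big(\exp(Z)g(t_j),\exp(Z+aZ_j)g(t_j)\big)&=\ell(\exp aY_j).
\end{align*}
Minimize $\sum a_j|Y_j|$ over all $a_j\geq0$ with $\sum a_jZ_j=\sum Z_j$. This linear program has an optimal solution with at most $\dim\fm$ nonzero entries, and its value is at most $\sum|Y_j|$.

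At each $t_j$, make the second move with $a=a_j$ and then the first move. Between the intervals, follow the current left translate of $g$. This joins $g(0)$ to $g(T)$, so $T\leq T-\sum\delta_j+\dim\fm\cdot\omega(\sum|Y_j|)$.
\end{proof}

The following theorem takes the place of the bound by the period.

\begin{theorem}\label{bound}
Let $G$ carry any structure, and let $\fm$ be a distorted abelian ideal. Let $\KK\subset C$ be a compact set of strictly normal covectors, none of which vanishes on $\fm$. There is $N<\infty$ such that, for every $\lambda\in C$,
\[
\tcut(\lambda)\leq\inf\Big\{T>0:\int_0^T\mathbf 1_\KK(\lambda(t))\,dt>N\Big\}.
\]
In particular, a strictly normal recurrent covector that does not vanish on $\fm$ has finite cut time.
\end{theorem}

\begin{proof}
By Lemma \ref{local}, there are $r,\delta>0$ such that each $\mu\in\KK$ admits $Y\in\fm$ with $|Y|=r$ and $d(\exp Y,g_\mu(1))\leq1-\delta$. Let $g_\lambda$ be minimizing on $[0,T]$. Select $t_1,\dots,t_k\in[0,T-1]$ successively, each as early as possible subject to $\lambda(t_j)\in\KK$ and $t_{j+1}\geq t_j+1$, until no further choice is possible. The time spent in $\KK$ is at most $k+1$. Lemma \ref{merge} gives $k\delta\leq\dim\fm\cdot\omega(kr)=o(k)$, which bounds $k$ independently of $\lambda$ and $T$.

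For the last claim, take for $\KK$ a small compact neighborhood of the recurrent covector. Its solution spends infinite time there.
\end{proof}

\subsection{Symmetries of Busemann functions}

Let $\lambda\in\RR$ be strictly normal, and let $g=g_\lambda$. The Busemann function
\[
b(x)=\lim_{t\to\infty}\big(d(x,g(t))-t\big)
\]
is a decreasing limit. It is $1$-Lipschitz and satisfies $b(g(t))=-t$. The elements $h$ for which $b(hx)-b(x)$ does not depend on $x$ form a closed subgroup, on which $b$ is a homomorphism. Let $\fp$ be its Lie algebra. Lemma \ref{local} gives $b(\exp Y)\leq-\lambda(Y)+c|Y|^2$, so the differential of this homomorphism is $-\lambda|_\fp$. Hence
\begin{equation}\label{equivariance}
b(\exp(Y)x)=b(x)-\lambda(Y)\quad(Y\in\fp),\qquad\qquad\lambda([\fp,\fp])=0 .
\end{equation}

\begin{proposition}\label{busemann}
Let $\lambda\in\RR$ be strictly normal.
\begin{itemize}
\item[(a)] For every abelian ideal $\fm$, the restriction $\lambda(t)|_\fm$ is bounded for $t\geq0$. In particular, if $G$ is metabelian, then $\lambda(t)$ is bounded for $t\geq0$.
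\item[(b)] Suppose that $t_j\to\infty$, $\lambda(t_j)\to\lambda$, $Y_j\to Y$ in $\fg$, and $\Ad_{g(t_j)}^{-1}Y_j$ is bounded. Then $Y\in\fp$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $\fq=\fm\cap\fp\cap\ker\lambda$ and choose a complement $\fq'$ of $\fq$ in $\fm$. If the claim fails, there are $t_j\to\infty$ and $Y_j\to0$ in $\fm$ such that $Z_j=\Ad_{g(t_j)}Y_j$ satisfies $\lambda(Z_j)=1$. The $\fq'$-components $Z_j'$ of the $Z_j$ stay away from $0$. Dividing by $|Z_j'|$ and passing to a subsequence, we keep $Y_j\to0$ and obtain $Z_j'\to Z'\in\fq'\setminus\{0\}$.

Since $\fm$ is abelian and $b$ is invariant under $\exp\fq$, for all $s\in\R$ and $x\in G$ we have
\begin{align*}
b(\exp(sZ_j')x)=b(\exp(sZ_j)x)&\leq d(x,g(t_j))+b\big(g(t_j)\exp sY_j\big)\\
&\leq d(x,g(t_j))-t_j+\ell(\exp sY_j).
\end{align*}
In the limit, $b(\exp(sZ')x)\leq b(x)$. Using both signs of $s$ gives equality. Thus $Z'\in\fq$, a contradiction. For the last assertion, note that $\lambda(t)|_\Delta$ is bounded and $\fg=\Delta+\fn$.

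(b) Apply Lemma \ref{local} to the covectors $\lambda(t_j)$ and the vectors $s\Ad_{g(t_j)}^{-1}Y_j$. For small $s$, uniformly in $j$,
\[
d\big(\exp(sY_j)g(t_j),\,g(t_j+1)\big)\leq1-s\lambda(Y_j)+cs^2 .
\]
Therefore $b(\exp(sY_j)x)\leq d(x,g(t_j))-t_j-s\lambda(Y_j)+cs^2$, and in the limit
\[
b(\exp(sY)x)\leq b(x)-s\lambda(Y)+cs^2\qquad\text{for all }x\in G .
\]
Applying this $k$ times with $s/k$ in place of $s$ and letting $k\to\infty$ removes the quadratic term, for every real $s$. Again both signs of $s$ give equality.
\end{proof}

\subsection{Minimizing geodesics and volume growth}

The last tool concerns a quotient of $G$, so we state it for manifolds. Sub-Riemannian structures are understood as in \cite{ABB} and may have varying rank. We use the following standard fact \cite[Chapters 8 and 11]{ABB}. Let $x\neq y$ be interior points of a minimizer without abnormal subarcs in a complete manifold. Then $x$ and $y$ are joined by a unique minimizer, they are not conjugate along it, and $d^2$ is smooth near $(x,y)$.

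Let $M$ be a connected analytic sub-Riemannian manifold of dimension $m$. Let a unimodular Lie group $\Gamma$ act on $M$ analytically, freely, properly and cocompactly, preserving the structure. Fix a smooth $\Gamma$-invariant volume on $M$. Since $\Gamma$ is unimodular, the Liouville measure induces a smooth measure on $T^*M/\Gamma$ that is invariant under the geodesic flow.

\begin{proposition}\label{growth}
Let $\Lambda\subset T^*M/\Gamma$ be a relatively compact invariant Borel set of positive measure. Suppose that its geodesics have speed in $[1,2]$, are minimizing on all of $\R$, and have no abnormal subarcs. If balls of radius $t\geq1$ have volume at most $ct^D$, then $D\geq m$.
\end{proposition}

\begin{proof}
Put $F_t(x,y)=d(x,y)^2/2t$. Let $x(t)$ be a geodesic from $\Lambda$. All derivatives are computed in volume-preserving charts. For $s<t$, let $J(s,t)>0$ be the absolute Jacobian of the time-$(t-s)$ exponential map $T^*_{x(s)}M\to M$ at the covector of this geodesic. The initial covector of the minimizer from $x$ to $y$ is $-\partial_xF_{t-s}$, so
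\[
J(s,t)=\big|\det\partial_x\partial_yF_{t-s}(x(s),x(t))\big|^{-1}.
\]

\emph{Step 1: a determinant identity.} Let $Q(t)$ be the Hessian of $F_t(\cdot,x(t))$ at $x(0)$. For $0<s<t$,
\[
F_t(x,z)=\min_y\big(F_s(x,y)+F_{t-s}(y,z)\big),
\]
and the minimum point is smooth in $(x,z)$ near $(x(0),x(t))$. At $(x(0),x(s),x(t))$ put
\[
A=\partial_x\partial_yF_s,\qquad B=\partial_y\partial_zF_{t-s},\qquad\Sigma=\partial_y^2(F_s+F_{t-s})\geq0 .
\]
Differentiating the critical point equation gives $\Sigma\,\partial_xy=-A^{T}$, so $\Sigma$ is invertible. It follows that $Q(s)-Q(t)=A\Sigma^{-1}A^T$ and $\partial_x\partial_zF_t=-A\Sigma^{-1}B$. Thus $Q(s)-Q(t)$ is positive definite, and
\begin{equation}\label{dets}
\det\Sigma=\frac{J(0,t)}{J(0,s)J(s,t)},\qquad\det\big(Q(s)-Q(t)\big)=\frac{J(s,t)}{J(0,s)J(0,t)} .
\end{equation}

\emph{Step 2: averaging.} Let $f(t)$ be the mean of $\log J(0,t)$ over $\Lambda$. It is finite: up to a smooth positive factor, $J(0,t)$ is locally the modulus of a nonzero analytic function, so its logarithm is locally integrable. By invariance, the mean of $\log J(s,t)$ is $f(t-s)$.

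In each cotangent space, the time-$t$ exponential map is injective on the covectors from $\Lambda$ and sends them into a ball of radius $2t$. So the integral of $J(0,t)$ over these covectors is at most $ct^D$. Integrating over the compact space $M/\Gamma$ and using Jensen's inequality, we get
\begin{equation}\label{upper}
f(t)\leq D\log t+c\qquad(t\geq1).
\end{equation}

Next, let $Q^-$ be the Hessian of $F_1(x(-1),\cdot)$ at $x(0)$. Minimality gives $Q(t)\geq-Q^-$, so $Q(T)-Q(2T)\leq Q(1)+Q^-$ for $T\geq1$. The right-hand side is the matrix $\Sigma$ for the times $-1,0,1$. Taking means of $\log\det$ and using (\ref{dets}), we find $-f(2T)\leq f(2)-2f(1)$. Together with (\ref{upper}), this shows that
\[
a:=\limsup_{t\to\infty}\frac{f(t)}{\log t}\in[0,D].
\]

\emph{Step 3: concavity.} Let $k=\lfloor T\rfloor$ and $W_j=Q(T+j)-Q(T+j+1)$ for $0\leq j<k$. Then $Q(T)-Q(2T)\geq\sum W_j$. Since $\log\det$ is increasing and concave,
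\[
\log\det\big(Q(T)-Q(2T)\big)\geq m\log k+\frac1k\sum_{j=0}^{k-1}\log\det W_j .
\]
Taking means and using (\ref{dets}) once more gives
\[
f(2T)+m\log k+f(1)\leq\frac1k\sum_{j=0}^{k-1}\big(f(T+j)+f(T+j+1)\big).
\]
Divide by $\log T$ and take upper limits. We obtain $a+m\leq2a$, and hence $m\leq a\leq D$.
\end{proof}

\subsection{The set of geodesics with infinite cut time}

We now have everything needed for the two main theorems.

\begin{theorem}\label{metabelian}
Let $G$ be a nonabelian exponential metabelian group with a left-invariant structure.
\begin{itemize}
\item[(a)] If $G$ is contracting, then $\RR$ has nonempty interior in $C$.
\item[(b)] If $G$ is balanced, then $\RR$ is null.
\item[(c)] If $G$ is not contracting and the structure is ideal, then every $\lambda\in\RR$ satisfies $\lambda(E_i)=0$ for some $i$.
\end{itemize}
Thus, for an ideal structure, the cut time is finite almost everywhere if and only if $G$ is not contracting.
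\end{theorem}

\begin{proof}
(a) We use the notation of Section 3.2. Let $\lambda$ be as in Proposition \ref{attracting}, let $u$ be its control, and put $p=\lambda|_\fn$. Fix $T>0$, and let $\mathcal V$ be the affine space of controls $v\in L^2([0,T],\Delta)$ with $x_v(T)=x_u(T)$. Since $\langle X',v\rangle=\lambda_\infty(v_\fa)$, the difference $\|v-X'\|^2-\|v\|^2$ is constant on $\mathcal V$. Hence every control with the same endpoint as $u$ and no larger energy lies in the convex set
\[
\mathcal B=\{v\in\mathcal V:\|v-X'\|\leq1\}.
\]
By the Cauchy--Schwarz inequality, (\ref{decay}) applies to all $v\in\mathcal B$.

Consider $\mathcal A(v)=\frac12\|v\|^2-p(w_v(T))$. The coordinate fields of $w$ are right-invariant, so the momentum conjugate to $w$ is constantly $p$. By the Lagrange multiplier rule, $u$ is a critical point of $\mathcal A$ on $\mathcal V$. A variation $h$ changes $x_v(t)$ by at most $c\sqrt t\,\|h\|$. On $\mathcal B$, the second derivative of $w_v(T)=\int_0^T\rho(x_v)v_\fn$ in the direction $h$ is therefore bounded by
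\[
c\int_0^Te^{-\kappa t}\Big(\sqrt t\,\|h\|\,|h(t)|+t\,\|h\|^2\,|v(t)|\Big)dt\leq c\|h\|^2,
\]
with $c$ independent of $T$. For $\lambda$ close to $\lambda_0$, the covector $p$ is small, so $\mathcal A$ is convex on $\mathcal B$ for every $T$. Then $u$ minimizes $\mathcal A$ on $\mathcal B$. It thus minimizes the energy among controls with its endpoint, and $\lambda\in\RR$.

(b) Almost every $\lambda\in\RR$ is strictly normal and nonzero on $\fn$. By Propositions \ref{busemann}(a) and \ref{recurrence}, almost every such $\lambda$ is recurrent. By Lemma \ref{distorted} and Theorem \ref{bound}, no element of $\RR$ has all three properties.

(c) Let $\lambda\in\RR$. By Lemma \ref{bounded}, Theorem \ref{bound} applies to $\KK=\{\mu\in\RR:\|\mu|_\fn\|\geq\delta\}$ for every $\delta>0$. So $\lambda(t_j)|_\fn\to0$ along some sequence. If all $\lambda(E_i)$ were nonzero, (\ref{roots}) would give $\re\alpha_i(\int_0^{t_j}u)<0$ for all $i$ and large $j$. Then $G$ would be contracting.
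\end{proof}

\begin{theorem}\label{unimodular}
Let $G$ be a connected unimodular Lie group with a left-invariant structure. Assume that the structure has step at most two, or that it is ideal, or that $G$ is metabelian. If $G$ is not exceptional, then
\[
\tcut(\lambda)<+\infty\qquad\text{for almost every }\lambda\in C .
\]
Conversely, every exceptional group has a left-invariant Riemannian metric for which $\RR$ has nonempty interior.
\end{theorem}

\begin{proof}
Suppose that $\RR$ is not null. By Lemma \ref{bounded} or Proposition \ref{busemann}(a), each strictly normal $\lambda\in\RR$ has a bounded forward vertical solution. By Proposition \ref{recurrence}, there are $r<\infty$ and a set $\RR'\subset\RR$ of positive measure whose elements are strictly normal and recurrent and satisfy $\sup_{t\geq0}|\lambda(t)|\leq r$. By Theorem \ref{bound}, every distorted abelian ideal is annihilated by $\RR'$, and is therefore zero.

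\emph{Step 1: the radical is flat.} Let $\fr$ be the radical and $\fv$ the nilradical of $\fg$. If $\fv$ were nonabelian, the last nonzero term of its lower central series would be a distorted abelian ideal, by (\ref{sqrt}). So $\fv$ is abelian. The kernel of $\sigma|_\fv$ is then a distorted abelian ideal. Hence $\sigma$ is an $\Ad(G)$-invariant norm on $\fv$, and $\fg$ acts on $\fv$ by maps that are skew-symmetric for some inner product.

Since $[\fg,\fr]\subset\fv$, the algebra $\fr$ is metabelian. Write $\fr=\fh\oplus\fr_*$ as in (\ref{fitting}). We have $[\fh,\fh]\subset\fv$, and $\sigma$ vanishes on $[\fh,\fh]$ by (\ref{sqrt}). So $\fh$ is abelian and $\fr$ is flat.

Write a Levi factor as $\fs\oplus\fk_0$, where $\fk_0$ is compact and $\fs$ has no compact factors. The algebra $\fs$ has no nontrivial skew-symmetric representation. It thus acts trivially on $\fv$ and on $\fr/\fv$, and hence on $\fr$. Consequently
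\[
G=\widetilde G/\Pi,\qquad\widetilde G=S\times R,\qquad R=K_0\ltimes E .
\]
Here $\widetilde G$ is simply connected, $\Pi$ is discrete and central, $S$ has Lie algebra $\fs$, $K_0$ is compact and $E$ is flat.

\emph{Step 2: a unipotent symmetry.} Let $S=KAU$ be an Iwasawa decomposition, with $\fs=\fk\oplus\fa\oplus\fu$. Take $\lambda\in\RR'$ and $t_j\to\infty$ with $\lambda(t_j)\to\lambda$. Write
\[
\Ad_{g(t_j)}|_\fs=\kappa_j\,e^{\ad A_j}\,\kappa_j',
\]
with $A_j$ in the closed positive chamber and $\kappa_j,\kappa_j'$ in the compact group $\Ad(K)$. We may assume that $\kappa_j\to\Ad_k^{-1}$ for some $k\in K$. For $Y\in\fa\oplus\fu$, the vectors $\Ad_{g(t_j)}^{-1}\kappa_jY$ are bounded. By Proposition \ref{busemann}(b), $\fp$ contains $\Ad_k^{-1}(\fa\oplus\fu)$. Since $\fu=[\fa,\fu]$, it follows from (\ref{equivariance}) that $\lambda$ vanishes on $\Ad_k^{-1}\fu$ and that $b$ is invariant under $k^{-1}Uk$.

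Let $M=\Pi U\backslash\widetilde G$, with the structure induced by the right action of $\Delta$. Horizontal curves lift to $G$ with the same length. The function $y\mapsto b(k^{-1}y)$ descends to a $1$-Lipschitz function on $M$, and it equals $-t$ at $k\,g_\lambda(t)$. So the projection of $k\,g_\lambda$ is a ray in $M$.

\emph{Step 3: these rays have positive measure.} Let $L$ be the centralizer of $\fa$ in $S$, and put $\Gamma=(L\times R)/\Pi$. This group is unimodular. Left multiplication defines a free and proper action of $\Gamma$ on $M$ that preserves the structure. The quotient is the compact flag manifold $LU\backslash S$.

Left trivialization identifies the cotangent space of $M$ at the class of $y$ with the annihilator of $\Ad_y^{-1}\fu$ in $\fg^*$. This defines a smooth map
\[
\Psi:T^*M/\Gamma\to\fg^*,
\]
which carries the geodesic flow to the vertical flow. It is proper, being linear and injective on the fibers of a vector bundle with compact base. Since $\dim\fg=2\dim\fu+\dim\Gamma$, its source has dimension $2\dim M-\dim\Gamma=\dim\fg$. Hence $\Psi$ maps null sets to null sets.

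Let $\Lambda_0$ be the Borel set of classes $\xi$ that generate rays in $M$ with speed in $[1,2]$, and for which $\Psi(\xi)$ is strictly normal with forward vertical solution bounded by $2r$. This set is forward invariant and relatively compact. By Step 2, $\Psi(\Lambda_0)\supset[1,2]\cdot\RR'$, so $\Lambda_0$ has positive measure. The intersection $\Lambda$ of its forward images is invariant and has the same measure. Its geodesics are minimizing on all of $\R$. They have no abnormal subarcs, because their lifts to $G$ have none. Thus Proposition \ref{growth} applies.

\emph{Step 4: counting dimensions.} The center $Z(S)$ is a finitely generated abelian group whose rank $z$ is the dimension of the center of $\fk$. The group $Z(S)A\times E$ acts properly, cocompactly and isometrically on $\widetilde M=U\backslash\widetilde G$. So $\widetilde M$ is quasi-isometric to $\R^D$, and balls in $\widetilde M$ and in $M$ have volume at most $ct^D$, where
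\[
D=z+\dim\fa+\dim\fr,\qquad\text{while}\qquad\dim M=\dim\fk+\dim\fa+\dim\fk_0+\dim\fr .
\]
Proposition \ref{growth} gives $D\geq\dim M$. Hence $\fk_0=0$, $\fk$ is abelian, and $D=\dim M$. The only noncompact simple Lie algebra with abelian $\fk$ is $\mathfrak{sl}(2,\R)$, so $\widetilde G$ is exceptional.

In particular, $\widetilde G$ is contractible and has no torsion. Suppose that $\Pi$ contains an element $\pi\neq e$. Being central, $\pi$ moves all points of $\widetilde M$ by a bounded distance. Each point of a ball of radius $t$ in $M$ then has at least $t$ preimages in a ball of radius $ct$ in $\widetilde M$. So balls in $M$ have volume at most $ct^{D-1}$, contradicting Proposition \ref{growth}. Therefore $G=\widetilde G$ is exceptional.

\emph{The converse.} Give $\SL=KAU$ a left-invariant Riemannian metric that is also right $K$-invariant. The group $AU\times K\cong\mathrm{Aff}^+(\R)\times\R$ acts simply transitively by isometries. It is exponential, metabelian and contracting, so by Theorem \ref{metabelian}(a) this metric has an open set of rays. Give $E$ a Euclidean left-invariant metric. In the Riemannian product $\SL^k\times E$, a geodesic whose components are all rays is a ray.
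\end{proof}

Theorem \ref{unimodular} covers, for instance, every left-invariant Riemannian metric on a connected semisimple group other than $\SL^k$. For Carnot groups, whose structures may have any step, we obtain the following.

\begin{corollary}
Let $G$ be a nonabelian sub-Riemannian Carnot group that is metabelian (for example, of step at most three) or free. Then almost every $\lambda\in C$ has finite cut time.
\end{corollary}

\begin{proof}
The metabelian case follows from Theorem \ref{metabelian}(b). Let $\fg=V_1\oplus\dots\oplus V_s$ be free of rank $q\geq2$ and step $s\geq4$. The ideal $V_{s-1}\oplus V_s$ is abelian. Putting $x(t)=\int_0^tu$, we have
\[
\lambda(t)(Y)=\lambda(Y)+\lambda([x(t),Y])\qquad(Y\in V_{s-1}).
\]
Along a ray, $x(t)$ is unbounded. Otherwise the rescaled controls $u(T\,\cdot)$ on $[0,1]$ would converge weakly to $0$ as $T\to\infty$. Their endpoints would converge to $e$, although by dilation they lie at distance $1$ from $e$. By Proposition \ref{busemann}(a), the linear map
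\[
V_1\to V_{s-1}^*,\qquad X\mapsto\lambda([X,\cdot]),
\]
is therefore not injective when $\lambda\in\RR$ is strictly normal. This is an algebraic condition on $\lambda$, so it suffices to find one covector that violates it.

On $\R^q\times\R$ consider $X_1=\partial_1+\phi\,\partial_w$ and $X_i=\partial_i$ for $2\leq i\leq q$, where $\phi=x_2\sum_ix_i^{s-2}$. These fields define a representation of $\fg$ in which $V_s$ acts by constant multiples of $\partial_w$. Let $\lambda|_{V_s}$ be the coefficient. We have $[X_2,X_1]=P\,\partial_w$ with $P=\sum c_ix_i^{s-2}$ and all $c_i>0$. If $X=\sum a_iX_i$ lies in the kernel of the map above, then $\sum a_i\partial_iP=0$. Since $s\geq4$, this forces $X=0$.
\end{proof}

\section{Conclusion and future work}

For Riemannian and contact structures, Theorem \ref{metabelian} shows that the alternative seen in \cite{DQGN} is governed by the roots on all nonabelian exponential metabelian groups. For the same structures, Theorem \ref{unimodular} shows that the only unimodular groups on which rays can have positive measure are the exceptional ones.

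Our arguments leave three cases open:
\begin{itemize}
\item groups that are neither unimodular nor exponential metabelian;
\item non-ideal structures of step at least three on non-metabelian unimodular groups, such as general Carnot groups;
\item non-ideal structures on exponential metabelian groups that are neither contracting nor balanced.
\end{itemize}
In the second case, the proof of Theorem \ref{unimodular} would go through if one knew that almost every $\lambda\in\RR$ has a bounded forward vertical solution. We have also not determined which metrics on an exceptional group have a set of rays of positive measure.

\begin{thebibliography}{99}
\bibitem{ABB} A. Agrachev, D. Barilari and U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.
\bibitem{AL} A. Agrachev and P. Lee, \emph{Optimal transportation under nonholonomic constraints}, Trans. Amer. Math. Soc. 361 (2009).
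\bibitem{Am} B. Ammann, \emph{Minimal geodesics and nilpotent fundamental groups}, Geom. Dedicata 67 (1997).
\bibitem{AH} A. Ardentov and E. Hakavuori, \emph{Cut time in the sub-Riemannian problem on the Cartan group}, arXiv:2107.06730.
\bibitem{Be} A. L. Besse, \emph{Manifolds all of whose Geodesics are Closed}, Springer, 1978, appendices by M. Berger and J. L. Kazdan.
\bibitem{BR} U. Boscain and F. Rossi, \emph{Invariant Carnot--Carath\'eodory metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces}, arXiv:0709.3997.
\bibitem{BLP} A. Bravo-Doddoli, E. Le Donne and N. Paddeu, \emph{Symplectic reduction of the sub-Riemannian geodesic flow for metabelian nilpotent groups}, arXiv:2211.05846.
\bibitem{BPST} E. Bubani, I. D. Platis, G. I. Simantiras and D. Tsolis, \emph{Sub-Riemannian geodesics in the affine-additive group}, arXiv:2610.03305.
\bibitem{BSB} Y. A. Butt, Yu. L. Sachkov and A. I. Bhatti, \emph{Cut locus and optimal synthesis in sub-Riemannian problem on the Lie group SH(2)}, arXiv:1507.02719.
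\bibitem{CS} M. P. Coiculescu and R. E. Schwartz, \emph{The spheres of Sol}, arXiv:1911.04003.
\bibitem{Cr} C. B. Croke, \emph{Volumes of balls in manifolds without conjugate points}, Internat. J. Math. 3 (1992).
\bibitem{CrS} C. B. Croke and V. Schroeder, \emph{The fundamental group of compact manifolds without conjugate points}, Comment. Math. Helv. 61 (1986).
\bibitem{DQGN} A. Da Silva, M. Quispe Tusco, L. Grama and D. D. Novaes, \emph{Maxwell strata in the sub-Riemannian problem on solvable, nonnilpotent regular three-dimensional Lie groups}, arXiv:2602.17782.
\bibitem{Gu} Y. Guivarc'h, \emph{Croissance polynomiale et p\'eriodes des fonctions harmoniques}, Bull. Soc. Math. France 101 (1973).
\bibitem{HL} E. Hakavuori and E. Le Donne, \emph{Blowups and blowdowns of geodesics in Carnot groups}, arXiv:1806.09375.
\bibitem{Kn} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.
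\bibitem{Mi} J. Milnor, \emph{Curvatures of left invariant metrics on Lie groups}, Adv. Math. 21 (1976).
\bibitem{Sa} Yu. L. Sachkov, \emph{Cut time and optimal synthesis in sub-Riemannian problem on the group of motions of a plane}, arXiv:0903.0727.
\end{thebibliography}

\end{document}
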